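# The Exact Super-Efficiency of the Horseshoe Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carvalho, Polson and Scott proved that the horseshoe prior, with its global scale held fixed, estimates a sparse normal density super-efficiently. The gain in their theorem is of second order. This paper shows that the gain is of first order once the global scale is given its half-Cauchy prior, and finds it exactly. When $s$ of $p$ means are nonzero, the total quadratic risk over all the zero coordinates is at most $(s+1)\sigma^2/n$, whatever the dimension, the sample size and the signals. The dimension $p$ in the Cesàro-average Kullback–Leibler risk is replaced by $\min(p,2s+1)$. We prove that this constant is exact, uniformly in the dimension for signals above the detection threshold, and we compute the second-order term. The first-order results extend to a wide class of scale mixtures. They show that, for very sparse means, efficiency is governed by the tail of the prior and does not require a pole at zero.

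**Keywords:** global–local priors; Kullback–Leibler risk; sparsity; super-efficiency; tail robustness.

## 1 Introduction

### 1.1 The problem and the main result

Let $y_1,\dots,y_n$ be independent $N_p(\theta,\sigma^2I)$ vectors. We take $\sigma$ to be known and choose units in which $\sigma=1$. Consider the prior

$$
(\theta_i\mid\lambda_i,\tau)\sim N(0,\tau^2\lambda_i^2),\qquad \lambda_i\sim f,\qquad \tau\sim g, \tag{1}
$$

with independent scales and conditionally independent $\theta_i$. The horseshoe prior of Carvalho, Polson and Scott (2010), hereafter CPS, has standard half-Cauchy $f$ and $g$.

Write $\hat\theta$ for the posterior mean, $p_\theta$ for the sampling density, $\hat p_n$ for the posterior predictive density, and $L$ for Kullback–Leibler divergence. The risk and its Cesàro average are

$$
\rho_n=E_\theta L(p_\theta,\hat p_n),\qquad R_n=\frac1n\sum_{j=1}^n\rho_j .
$$

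Theorem 6 of CPS treats one coordinate at a time with $\tau$ fixed. If $\theta$ has $s$ nonzero entries, its proof gives

$$
nR_n\le \frac p2\log n-(p-s)\log\log n+O(1).
$$

The leading term is that of any smooth prior on $\mathbb R^p$, and the remainder depends on $p$ and $\theta$.

We prove that the full horseshoe prior satisfies

$$
nR_n\le \frac{\min(p,\,2s+1)}2\,\log(n+1)+(1+\epsilon)\,s\log\frac ps+C_\epsilon s \tag{2}
$$

for all $n$, $p$, $\theta$ and $\epsilon>0$, where $C_\epsilon$ depends only on $\epsilon$. The coefficient of $\log(n+1)$ cannot be lowered at any $\theta$, because

$$
n\rho_n\longrightarrow \tfrac12\min(p,\,2s+1).
$$

The argument has two parts.

**Signals.** Large observations are left almost unshrunk when $\tau$ is learned, uniformly in $p$ and in the other observations. Each strong signal therefore costs one unit of risk (Theorem 2 and Corollary 3).

**Noise.** The zero coordinates together cost at most $s+1$ units, by an exact identity. When the signals are strong, they cost $\min(s+1,p-s)$ units asymptotically (Theorems 5 and 6).

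### 1.2 A class of scale mixtures

Let $f$ and $g$ be positive, continuously differentiable probability densities on $(0,\infty)$. Define

$$
\eta(\lambda)=1+\frac{\lambda f'(\lambda)}{f(\lambda)},\qquad 
\gamma(\tau)=1+\frac{\tau g'(\tau)}{g(\tau)} .
$$

These are the slopes of the log densities of $\log\lambda$ and $\log\tau$. We assume throughout:

- **(L)** $\eta$ is nonincreasing, with $\eta(0+)\in(0,\infty]$ and $\eta(\infty)=-\alpha$ for some $\alpha\in(0,\infty)$.
- **(G)** $\gamma$ is bounded, and $a=\gamma(0+)$ exists, is positive and equals $\sup\gamma$.

Thus $\alpha$ is the tail index of the local scale. Put $b=\min\{1,\eta(0+)\}$ and $\alpha^*=\max(2,\alpha)$, and define

$$
\nu(s)=\min\{a+\alpha s,\ b(p-s)\},\qquad d(s)=s+\nu(s). \tag{3}
$$

For the horseshoe, $\eta(u)=\gamma(u)=(1-u^2)/(1+u^2)$. Hence $a=b=\alpha=1$, $\alpha^*=2$ and $d(s)=\min(p,2s+1)$.

Unless stated otherwise, constants $c,C>0$ depend only on $f$, $g$ and fixed auxiliary parameters such as $\epsilon$.

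### 1.3 Relationship with earlier results

The closest work falls into four groups.

1. *Stronger poles.* Bhadra et al. (2017) double the coefficient of $\log\log n$ with the horseshoe+ prior. Zhang et al. (2016), Bai and Ghosh (2017) and Womack and Yang (2019) obtain smaller bounds by putting still more mass near zero. These results change the prior and estimate its mass coordinate by coordinate, so every zero coordinate adds to the bound. Polson, Sokolov and Zantedeschi (2026) revisit a single zero coordinate at a prescribed small $\tau$.

2. *Worst-case risk.* Van der Pas, Kleijn and van der Vaart (2014) and van der Pas, Szabó and van der Vaart (2017) study the horseshoe at the minimax scale $s\log(p/s)$. Mukherjee and Johnstone (2015) find the minimax predictive risk, and Zhai and Ročková (2026) attain it with a horseshoe tuned to a known $s$. Terms of order $s$ are negligible on this scale.

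3. *Strong signals with a learned scale.* Zhai and Ročková (2026) also consider an exponential hyperprior of rate $p$. They bound the predictive risk by a multiple of $s\{\log(p/s)\}^{1/2}$ when all signals exceed $c(2\log p)^{1/2}$ with $c>\sqrt6$. The nearest result to ours is due to Wakayama (2026). In orthogonal regression with unknown variance, $p\le n$ and polynomially small $s/p$, he shows that the half-Cauchy hyperprior leaves a quadratic risk of order $s$ on the zero coordinates when enough signals are detectable. It therefore misses the oracle risk, which a penalized hyperprior attains. For known variance we identify the constant in this order statement, prove the upper bound for every $(n,p,\theta)$, and treat Kullback–Leibler loss and all levels of sparsity.

4. *Tools.* We use the identity of Stein (1981) and the integral relation between predictive and quadratic risk of George, Liang and Xu (2006) and Brown, George and Xu (2008). Gao and You (2026) combine Stein's identity with a posterior moment identity for purely global shrinkage. The expansion in Theorem 7 has the form familiar from singular learning theory (Watanabe, 2009).

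### 1.4 An intuitive account of the constant

The slope of the log posterior density of $\log\tau$ is a sum of $p+1$ terms, and its posterior mean is zero. Under the horseshoe, the hyperprior contributes at most $+1$. Each signal also contributes at most $+1$, however large it is, because the local scale has tail index one.

Each zero coordinate pulls the other way. Its average pull turns out to equal its own standardized quadratic risk. The upward and downward terms balance, so these risks sum to at most $s+1$. Adding one unit for each signal gives $2s+1$.

## 2 Robustness when the global scale is unknown

### 2.1 A representation of the score for the scale

It is convenient to replace $n$ by a real precision $v\ge1$ and to standardize. Put

$$
\mu=\sqrt v\,\theta,\qquad X=\mu+Z,\qquad t=\sqrt v\,\tau,\qquad \kappa_i=\frac1{1+t^2\lambda_i^2},
$$

where $Z\sim N_p(0,I)$. For $v=n$, $X$ is the sufficient statistic $\sqrt n\,\bar y$.

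Write $\Pi$ for posterior probability given $X=x$, and $\langle\cdot\rangle$ for posterior expectation. The posterior mean of $\mu_i$ and its risk are

$$
\hat\mu_i=x_i\langle1-\kappa_i\rangle,\qquad r_i=E(\hat\mu_i-\mu_i)^2 .
$$

Let $\phi(\cdot\,;V)$ be the $N(0,V)$ density. For a single coordinate, define

$$
m(x,t)=\int_0^\infty\phi(x;1+t^2\lambda^2)f(\lambda)\,d\lambda,\qquad 
\psi(x,t)=\frac{\partial\log m(x,t)}{\partial\log t}.
$$

**Lemma 1.** *The function $\psi$ has the following properties.*

*(a) $\psi(x,t)=E\{(1-\kappa)(x^2\kappa-1)\mid x,t\}=-E\{\eta(\lambda)\mid x,t\}$. In particular, $-b\le\psi\le\alpha$.*

*(b) If $0<\beta<\min(\alpha,2)$, then $\psi(x,t)\ge-Ct^\beta$ for all $x$ and $t$.*

*(c) For each $x$, $\psi(x,t)\to-b$ as $t\to\infty$.*

*(d) Fix $\delta\in(0,1)$ and let $t_\delta(x)=\exp\{-(1-\delta)x^2/(2\alpha)\}$. Then $E(\kappa\mid x,t)\le C/x^2$ whenever $|x|\ge1$ and $t\ge t_\delta(x)$. Moreover, $\psi(x,t)\to\alpha$ as $|x|\to\infty$, uniformly over $t_\delta(x)\le t\le|x|^{1/2}$.*

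The proof is in the appendix, as are all proofs not given in the text.

### 2.2 The score function of the full model

Let $\bar m_v(x)$ be the joint marginal density of $X$ under (1). Its score is $\partial_i\log\bar m_v(x)=\hat\mu_i-x_i$. Theorem 3 of CPS shows that the score is bounded and redescending for fixed $\tau$, with a bound that depends on $\tau$. The next result covers unknown $\tau$ and gives a rate.

**Theorem 2.** *For each $\epsilon>0$ there are $T_0$ and $C$ such that the following holds for all $p$, all $v\ge1$ and all $x\in\mathbb R^p$. Suppose that at least $k\ge1$ coordinates satisfy $|x_j|\ge T$, where*

$$
T\ge T_0,\qquad T^2\ge(\alpha^*+\epsilon)\log(p/k).
$$

*Then $|\hat\mu_i-x_i|\le C/|x_i|$ for every $i$ with $|x_i|\ge T$. Furthermore, for every $x$ and $i$,*

$$
|\hat\mu_i-x_i|\le C\{\log(2p)\}^{1/2}. \tag{4}
$$

**Corollary 3.** *For each $\epsilon>0$ there are $M_0$ and $C$ with the following property. Let $K$ be a set of $k\ge1$ coordinates on which $|\mu_j|\ge M$, where $M\ge M_0$ and $M^2\ge(\alpha^*+\epsilon)\log(p/k)$. Then $|r_i-1|\le C/M$ for all $i\in K$, whatever the remaining means.*

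## 3 Efficiency under sparsity

### 3.1 The balance between global and local scales

For $A\subseteq\{1,\dots,p\}$, let $\rho_n^A$ be the Kullback–Leibler risk of the marginal of $\hat p_n$ on the coordinates in $A$. To study it we allow a separate precision $v_i$ for each coordinate. Then $\mu_i=\sqrt{v_i}\,\theta_i$, and $t$ is replaced in coordinate $i$ by $\sqrt{v_i}\,\tau$. Write $\psi_i=\psi(x_i,\sqrt{v_i}\,\tau)$.

**Lemma 4.** *For every $\theta$ and $i$,*

$$
r_i=\mu_i(\mu_i-E\hat\mu_i)-E\langle\psi_i\rangle. \tag{5}
$$

*For every $x$,*

$$
\Big\langle\gamma(\tau)+\sum_{i=1}^p\psi_i\Big\rangle=0. \tag{6}
$$

*Finally, if $r_i(v)$ is computed with precision $v$ on $A$ and precision $n$ elsewhere, then*

$$
\rho_n^A=\frac12\int_n^{n+1}\sum_{i\in A}r_i(v)\,\frac{dv}v. \tag{7}
$$

*Identities (5) and (7) also hold when $\tau$ is fixed.*

### 3.2 Kullback–Leibler bounds in every dimension

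The following theorem is the main upper bound. It makes no assumption on $\theta$, so it covers means that are only close to sparse.

**Theorem 5.** *Let $n\ge1$, $p\ge1$ and $\theta\in\mathbb R^p$. Let $S$ be any set of $s$ coordinates, and let $A$ be its complement.*

*1. The risks on $A$ satisfy*

$$
E\|\hat\theta_A-\theta_A\|^2\le\|\theta_A\|^2+\frac{\nu(s)}n,\qquad
\rho_n^A\le\frac{\|\theta_A\|^2}2+\frac{\nu(s)}2\log\Big(1+\frac1n\Big).
$$

*2. For each $\epsilon>0$ there is $C=C(\epsilon,f,g)$ such that*

$$
nR_n\le\frac{d(s)}2\log(n+1)+\frac{\alpha^*+\epsilon}2\,s\log\frac ps+Cs+\frac n2\|\theta_A\|^2,
$$

*where $s\log(p/s)$ is read as zero when $s=0$.*

*Proof of Part 1.* With the other coordinates held fixed, $\hat\mu_i$ is an odd function of $x_i$ with the sign of $x_i$. Pairing $x_i$ with $-x_i$ gives $\mu_iE\hat\mu_i\ge0$. By (5),

$$
\sum_{i\in A}r_i\le\|\mu_A\|^2+E\Big\langle-\sum_{i\in A}\psi_i\Big\rangle .
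$$

The posterior expectation is at most $b(p-s)$ by Lemma 1(a). By (6) it also equals $\langle\gamma+\sum_{i\in S}\psi_i\rangle$, which is at most $a+\alpha s$. Hence, for any precisions,

$$
\sum_{i\in A}r_i\le\|\mu_A\|^2+\nu(s). \tag{8}
$$

Taking all precisions equal to $n$ gives the first inequality. Substituting (8) into (7) gives the second. $\square$

Part 2 is proved in the appendix. For the horseshoe, with $S$ the support of $\theta$, it gives (2). At $\theta=0$ the horseshoe satisfies

$$
E\|\hat\theta\|^2\le\frac1n,\qquad \rho_n\le\frac12\log\Big(1+\frac1n\Big),\qquad R_n\le\frac{\log(n+1)}{2n}
$$

in every dimension. These are the risks of estimating a single mean under a flat prior.

### 3.3 The exact risk

The next theorem gives the matching lower bound. It concerns the risk at an individual sample size and places no restriction on the growth of $p$.

**Theorem 6.** *Consider any sequence of triples $(n,p,\theta)$ in which $\theta$ has exactly $s$ nonzero entries and $n+s\to\infty$. Put $M=\sqrt n\min_{\theta_i\ne0}|\theta_i|$, with $M=\infty$ if $s=0$. Suppose that $M\to\infty$ and that, for some fixed $\epsilon>0$,*

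$$
M^2\ge(\alpha^*+\epsilon)\log(p/s)\quad\text{whenever }s\ge1 .
$$

*Then*

$$
n\sum_{i:\,\theta_i=0}E\hat\theta_i^2=\nu(s)\{1+o(1)\},\qquad 
nE\|\hat\theta-\theta\|^2=d(s)\{1+o(1)\},
$$

*and*

$$
\rho_n=\frac{d(s)}2\log\Big(1+\frac1n\Big)\{1+o(1)\}.
$$

For fixed $p$ and $\theta$, the conditions hold automatically as $n\to\infty$. Therefore $n\rho_n\to d(s)/2$ and $nR_n\sim\frac12d(s)\log n$ at every parameter value.

The theorem also covers $n=1$ with $s\to\infty$ and $s/p\to0$. There the horseshoe has quadratic risk asymptotic to $2s$ and predictive risk asymptotic to $s\log2$, as soon as the signals exceed $\{(2+\epsilon)\log(p/s)\}^{1/2}$.

We can also determine the coefficient of $\log\log n$, which is the term that carries the gain in the theorem of CPS.

**Theorem 7.** *Let $f$ and $g$ be half-Cauchy. Fix $p$ and a vector $\theta$ with exactly $s$ nonzero entries. As $n\to\infty$,*

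$$
nR_n=O(1)+\begin{cases}
\dfrac{2s+1}2\log n, & p>2s+1,\\[2mm]
\dfrac p2\log n-(p-s+1)\log\log n, & p=2s+1,\\[2mm]
\dfrac p2\log n-(p-s)\log\log n, & p<2s+1 .
\end{cases}
$$

Thus the fixed-scale bound describes the full horseshoe exactly when at least half of the coordinates are signals. In every sparser case the risk is strictly smaller.

## 4 Examples

### 4.1 Comparison with other Bayes rules

Table 1 evaluates (3) for several local priors. In the last row, $f(\lambda)\propto\lambda^{2B-1}(1+\lambda^2)^{-(A+B)}$.

**Table 1.** The constant $d(s)$ when $\tau$ is half-Cauchy.

| Local prior | $\alpha$ | $b$ | $d(s)$ |
|---|---|---|---|
| Horseshoe | $1$ | $1$ | $\min(p,2s+1)$ |
| Strawderman–Berger | $1$ | $1$ | $\min(p,2s+1)$ |
| Student-$t_\xi$ | $\xi$ | $1$ | $\min\{p,(1+\xi)s+1\}$ |
| Normal–exponential–gamma, shape $c$ | $2c$ | $1$ | $\min\{p,(1+2c)s+1\}$ |
| $1/(1+\lambda^2)\sim\mathrm{Be}(A,B)$ | $2A$ | $\min(1,2B)$ | $s+\min\{1+2As,\ b(p-s)\}$ |

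Given $\tau$, the Cauchy and Strawderman–Berger priors have bounded densities. They nevertheless have the same first-order risk as the horseshoe.

The constant can be brought arbitrarily close to the oracle value $s$. Take $A=\epsilon/2$, $B=1$ and $g(\tau)\propto\tau^{\epsilon-1}(1+\tau^2)^{-(1+\epsilon)/2}$. Then $d(s)\le s+\epsilon(s+1)$ for all $p$, with $f$ and $g$ free of $n$, $p$ and $s$.

### 4.2 Fixed and learned global scales

Hold $\tau$, $p$ and $\theta$ fixed, and let $v\to\infty$. At a zero coordinate, (5), Lemma 1(c) and bounded convergence give $r_i=-E\psi(Z_i,\sqrt v\,\tau)\to b$. At a nonzero coordinate, Lemma 1(d) gives $|\hat\mu_i-X_i|\le C/(1+|X_i|)$ once $\sqrt v\,\tau\ge1$, so $r_i\to1$. By (7),

$$
n\rho_n\to\tfrac12\{s+b(p-s)\}.
$$

For the horseshoe this limit is $p/2$. No fixed value of $\tau$ produces a first-order gain.

For a finite-sample illustration, take the design in Section 3.4 of CPS, with ten signals, as many as 10,000 zero means and one observation of each. With $\sigma=1$ known, Theorem 5 bounds the expected total squared error on the zero means by 11. The bound does not change if more zero means are added or the ten signals are altered.

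## 5 Final remarks

Once $b(p-s)\ge a+\alpha s$, the effective dimension is $(1+\alpha)s+a$. The behavior of the local prior at zero has then dropped out of the leading term. Robustness and super-efficiency come from the same feature of the prior: a heavy tail limits the influence of each signal on $\tau$, and this limits the amount of noise that is fitted.

The results assume a known variance and independent normal errors. Only the exact limit in Theorem 6 needs a separation condition on the signals; the upper bounds do not. We do not know whether a comparably simple finite-sample bound holds for unknown variance or correlated designs.

## A Proofs

We begin with an integration by parts that is used for both the local and the global scale.

**Lemma 8.** *Let $Q$ be a positive, continuously differentiable density on $\mathbb R$ with $(\log Q)'=U-V$, where $U$ and $V$ are $Q$-integrable. For $l_1<l_2$, let $\chi$ equal $0$ on $(-\infty,l_1]$, equal $1$ on $[l_2,\infty)$, and be linear in between. Then*

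$$
E_QU=E_QV\ge E_Q\{(1-\chi)U+\chi V\}-\frac1{l_2-l_1}.
$$

*Proof.* Both $Q$ and $\chi Q$ are integrable and have integrable derivatives, so these derivatives integrate to zero. This gives $E_QU=E_QV$ and $E_Q(\chi U)=E_Q(\chi V)-E_Q\chi'$. Now use $\chi'\le1/(l_2-l_1)$. $\square$

### Proof of Lemma 1

(a) Let $F(l)=e^lf(e^l)$ and $G(l)=\phi(x;1+e^{2l})$, so that

$$
m(x,t)=\int F(l)\,G(l+\log t)\,dl .
$$

By (L), $F$ is a log-concave density. Hence $F$ vanishes at $\pm\infty$, and $F'(l)=\eta(e^l)F(l)$ is integrable with integral zero. Both $G$ and $G'$ are bounded, and $G'/G=(1-\kappa)(x^2\kappa-1)$ with $\kappa=1/(1+e^{2l})$.

Differentiating in $\log t$ gives the first formula, and integrating by parts gives the second. The first implies $\psi\ge-1$. The second implies $-\eta(0+)\le\psi\le\alpha$.

(b) At fixed $t$, the posterior of $\lambda$ increases with $|x|$ in likelihood-ratio order. Since $-\eta$ is nondecreasing, $\psi(x,t)\ge\psi(0,t)$.

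At $x=0$ the likelihood decreases in $\lambda$, while $1-\kappa$ increases. Therefore

$$
-\psi(0,t)=E(1-\kappa\mid0,t)\le E_f(1-\kappa)\le E_f\min(1,t^2\lambda^2)\le t^\beta E_f\lambda^\beta .
$$

The last moment is finite because $\eta(\infty)=-\alpha<-\beta$.

(c) For $t>1$, apply Lemma 8 to the conditional posterior of $l=\log(t\lambda)$, with

$$
U=\eta(e^l/t),\quad V=(1-\kappa)(1-x^2\kappa),\quad l_1=\tfrac14\log t,\quad l_2=\tfrac12\log t .
$$

For $l\le l_2$ we have $U\ge\eta(t^{-1/2})$. For $l\ge l_1$ we have $V\ge1-(1+x^2)t^{-1/2}$. Thus

$$
b\ge-\psi(x,t)\ge\min\{\eta(t^{-1/2}),\ 1-(1+x^2)t^{-1/2}\}-\frac4{\log t}\longrightarrow b .
$$

(d) Since $\eta+\alpha\ge0$, the function $\lambda^{\alpha+1}f(\lambda)$ is nondecreasing. Restricting the integral defining $m$ to $|x|\le t\lambda\le2|x|$ gives

$$
m(x,t)\ge c\,t^\alpha|x|^{-\alpha-1}\qquad(|x|\ge1,\ t\le|x|). \tag{9}
$$

Let $\kappa_0=1-\delta/2$. For $t_\delta(x)\le t\le|x|$, it follows that

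$$
\sup_{\kappa_0\le\kappa\le1}\frac{\phi(x;1/\kappa)}{m(x,t)}\le C|x|^{\alpha+1}e^{-\delta x^2/4}. \tag{10}
$$

In particular, $P(\kappa\ge\kappa_0\mid x,t)\le C/x^2$.

On $\kappa<\kappa_0$, the posterior density of $\kappa$ is proportional to

$$
h(\kappa)\,(1-\kappa)^{-1-\alpha/2}\,\kappa^{(\alpha-1)/2}e^{-\kappa x^2/2},
$$

where $h=\lambda^{\alpha+1}f(\lambda)$ is nonincreasing as a function of $\kappa$. The factor $(1-\kappa)^{-1-\alpha/2}$ lies between $1$ and a constant, so removing it changes the mean by at most a constant factor. What remains is a gamma density with mean $(\alpha+1)/x^2$, reweighted by the nonincreasing function $h(\kappa)1\{\kappa<\kappa_0\}$. Such a reweighting cannot raise the mean. Hence $E(\kappa\mid x,t)\le C/x^2$ for $t_\delta(x)\le t\le|x|$.

The posterior density of $\log(t\lambda)$ is proportional to $F(l-\log t)G(l)$. By log-concavity of $F$, it increases with $t$ in likelihood-ratio order. So $E(\kappa\mid x,t)$ is nonincreasing in $t$, and the bound extends to $t>|x|$.

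For the last assertion, the function $\alpha+\eta$ is nonnegative and nonincreasing, and has prior mean $\alpha$. For any $\Lambda>0$, part (a) therefore gives

$$
0\le\alpha-\psi(x,t)\le\alpha+\eta(\Lambda)+\alpha\sup_{\lambda\le\Lambda}\frac{\phi(x;1+t^2\lambda^2)}{m(x,t)} .
$$

Let $t_\delta(x)\le t\le|x|^{1/2}$. If $1/(1+t^2\Lambda^2)\ge\kappa_0$, the supremum is bounded by (10). Otherwise $t$ exceeds a positive constant depending on $\delta$ and $\Lambda$, and (9) bounds the supremum by

$$
C_\Lambda|x|^{\alpha+1}\exp\Big\{-\frac{x^2}{2(1+\Lambda^2|x|)}\Big\}.
$$

Both bounds vanish as $|x|\to\infty$. Letting $\Lambda\to\infty$ completes the proof. $\square$

### Proof of Theorem 2

Since $\min(\alpha,2)/(2\alpha)=1/\alpha^*$, we can choose $\beta\in(0,\min(\alpha,2))$ and $\delta\in(0,1)$ such that

$$
\zeta=\frac{\beta(1-\delta)}{2\alpha}-\frac1{\alpha^*+\epsilon}>0 .
$$

Put $t_*=t_\delta(T)$ and $l_*=\log t_*$. The hypothesis on $T$ gives $p\,t_*^\beta\le ke^{-\zeta T^2}$.

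Let $Q$ be the posterior density of $l=\log t$. Then

$$
(\log Q)'(l)=\gamma(t/\sqrt v)+\sum_{j=1}^p\psi(x_j,t). \tag{11}
$$

Take $T_0\ge1$ large enough that the following hold:

- $e^2t_*\le1$;
- $\gamma\ge a/2$ on $(0,e^2t_*]$;
- $\psi(x_j,t)\ge\alpha/2$ whenever $|x_j|\ge T$ and $t_*\le t\le e^2t_*$.

The third requirement can be met by Lemma 1(d), since $t_\delta(x_j)\le t_*$. Using $v\ge1$, and applying Lemma 1(b) to the remaining terms of (11), we obtain

$$
(\log Q)'(l)\ge\frac a2-Cpe^{\beta l}+\frac{\alpha k}2\,1\{l\ge l_*\}\qquad(l\le l_*+2).
$$

Because $Q$ is a density, some $l'\in[l_*+1,l_*+2]$ has $Q(l')\le1$. Integrate the last inequality from $l\le l_*$ to $l'$. After enlarging $T_0$ once more, we get

$$
-\log Q(l)\ge\frac a2(l_*-l)-Cke^{-\zeta T^2}+\frac{\alpha k}2\ge\frac a2(l_*-l)+\frac{\alpha k}4 .
$$

For $z\ge T$ we have $t_{\delta/2}(z)/t_*\le t_{\delta/2}(z)/t_\delta(z)=e^{-\delta z^2/(4\alpha)}$. Integrating the bound on $Q$ gives

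$$
\Pi\{t<t_{\delta/2}(z)\}\le Ce^{-c(z^2+k)}\qquad(z\ge T). \tag{12}
$$

Now let $|x_i|\ge T$. Use (12) with $z=|x_i|$, and Lemma 1(d) with $\delta/2$ in place of $\delta$. This yields

$$
\langle\kappa_i\rangle=\langle E(\kappa\mid x_i,t)\rangle\le C/x_i^2+Ce^{-cx_i^2}\le C/x_i^2 .
$$

Since $x_i-\hat\mu_i=x_i\langle\kappa_i\rangle$, the first assertion follows.

For (4), take $\epsilon=1$. If $x_i^2\ge\max\{T_0^2,(\alpha^*+1)\log p\}$, apply the first assertion with $k=1$ and $T=|x_i|$. Otherwise use $|x_i-\hat\mu_i|\le|x_i|$. $\square$

### Proof of Corollary 3

Put $T=M-\sqrt M$. For $j\in K$ we have $P(|X_j|<T)\le e^{-M/2}$. Let $\mathcal G$ be the event that at least $k/2$ of these coordinates satisfy $|X_j|\ge T$. By independence and a union bound,

$$
P(\mathcal G^c)\le2^ke^{-kM/4}.
$$

If $M_0$ is large, then $T^2\ge(\alpha^*+\epsilon/2)\log(2p/k)$, and $T$ exceeds the constant $T_0$ associated with $\epsilon/2$. On $\mathcal G$, Theorem 2 and (12) therefore apply with $\epsilon/2$ and $\lceil k/2\rceil$.

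For $i\in K$, we use Theorem 2 on $\mathcal G\cap\{|X_i|\ge T\}$, the bound $|\hat\mu_i-X_i|\le T$ on $\{|X_i|<T\}$, and (4) on $\mathcal G^c$. This gives

$$
E(\hat\mu_i-X_i)^2\le\frac C{T^2}+T^2e^{-M/2}+C\log(2p)\,2^ke^{-kM/4}\le\frac C{M^2}.
$$

The last step uses $\log(2p)\le\log(2k)+M^2$. Since $E(X_i-\mu_i)^2=1$, the triangle inequality gives $|r_i^{1/2}-1|\le C/M$, and the result follows. $\square$

### Proof of Lemma 4

Write $w=1-\kappa_i$. The derivative of $\log\phi(x_i;1/\kappa_i)$ in $x_i$ is $-x_i+x_iw$. Hence

$$
\partial_i\hat\mu_i=\langle w\rangle+x_i^2\big(\langle w^2\rangle-\langle w\rangle^2\big),
$$

which lies between $0$ and $1+x_i^2$. By Lemma 1(a),

$$
-\langle\psi_i\rangle=\langle w\rangle-x_i^2\langle w\rangle+x_i^2\langle w^2\rangle=\partial_i\hat\mu_i+\hat\mu_i(\hat\mu_i-x_i).
$$

Stein's identity states that $E\,\partial_i\hat\mu_i=E\{(X_i-\mu_i)\hat\mu_i\}$. Thus $-E\langle\psi_i\rangle=E\{\hat\mu_i(\hat\mu_i-\mu_i)\}$, which is equivalent to (5).

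The posterior density of $\log\tau$ has the bounded logarithmic derivative $\gamma(\tau)+\sum_i\psi_i$. The equality in Lemma 8 then gives (6).

For (7), let $\pi$ be the prior on the mean vector, and let $Y_i\sim N(v_i\theta_i,v_i)$ independently. Let $D(v_1,\dots,v_p)$ be the divergence between this law of $Y$ and its marginal law under $\pi$. Then

$$
D=\frac12\sum_iv_i\theta_i^2-EH(Y,v),\qquad 
H(y,v)=\log\int\exp\Big\{\sum_i\big(\vartheta_iy_i-\tfrac12v_i\vartheta_i^2\big)\Big\}\pi(d\vartheta).
$$

The derivatives of $H$ are

$$
\partial_{y_i}H=\hat\theta_i,\qquad \partial_{y_i}^2H=\langle\vartheta_i^2\rangle-\hat\theta_i^2,\qquad \partial_{v_i}H=-\tfrac12\langle\vartheta_i^2\rangle .
$$

For a normal scale mixture, $\langle\vartheta_i^2\rangle\le1/v_i+y_i^2/v_i^2$, so we may differentiate under the expectation. The heat equation for the density of $Y_i$ gives

$$
\frac{\partial D}{\partial v_i}=\frac{\theta_i^2}2-E\Big(\theta_i\,\partial_{y_i}H+\frac12\partial^2_{y_i}H+\partial_{v_i}H\Big)=\frac12E(\hat\theta_i-\theta_i)^2=\frac{r_i}{2v_i}.
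$$

By sufficiency and the chain rule for divergence, $\rho_n^A$ is the increase in $D$ when the precisions on $A$ rise from $n$ to $n+1$ and the others stay at $n$. This proves (7). The arguments for (5) and (7) do not use the form of the prior on $\tau$. $\square$

### Proof of Theorem 5, Part 2

Apply (7) to the full set of coordinates and sum over sample sizes. With a common precision $v$,

$$
nR_n=\frac12\int_1^{n+1}\sum_{i=1}^pr_i(v)\frac{dv}v .
$$

By (8), the coordinates in $A$ contribute at most $\frac n2\|\theta_A\|^2+\frac12\nu(s)\log(n+1)$.

Order the coordinates of $S$ by decreasing $|\theta_i|$, and let $i$ be the $k$th. Put

$$
M=\sqrt v\,|\theta_i|,\qquad M_k^2=\max\{M_0^2,\ (\alpha^*+\epsilon)\log(p/k)\}.
$$

Since $\hat\mu_i$ lies between $0$ and $X_i$, we have $(\hat\mu_i-\mu_i)^2\le\max(\mu_i^2,Z_i^2)$. Hence $r_i\le1+M^2$ always. If $M\ge M_k$, Corollary 3 applied to the first $k$ coordinates of $S$ gives $r_i\le1+C/M$.

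When $\theta_i\ne0$ we have $dv/(2v)=dM/M$, and so

$$
\frac12\int_1^{n+1}(r_i-1)\frac{dv}v\le\int_0^{M_k}M\,dM+\int_{M_k}^\infty\frac C{M^2}\,dM\le\frac{\alpha^*+\epsilon}2\log\frac pk+C .
$$

When $\theta_i=0$ the left side is nonpositive, and the same bound holds. Sum over $k$, using $\sum_{k\le s}\log(p/k)\le s\log(p/s)+s$. $\square$

### Proof of Theorem 6

It is enough to prove the two statements on quadratic risk with a real precision $v\ge1$ in place of $n$. The hypotheses remain true when $n$ is replaced by any $v\in[n,n+1]$. The convergence is therefore uniform over this interval, and (7) gives the statement on $\rho_n$.

Let $S$ be the support of $\theta$, and put $q=p-s$. Corollary 3 gives $\sum_{i\in S}r_i=s\{1+o(1)\}$. It remains to treat the zero coordinates, so assume $q\ge1$. Then $\nu=\nu(s)\ge\min(a,b)>0$. By passing to subsequences, we may also assume that $s$ is constant or that $s\to\infty$.

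*Step 1: reduction to a bound in probability.* Define

$$
U(t)=\gamma(t/\sqrt v)+\sum_{i\in S}\psi(X_i,t),\qquad V(t)=-\sum_{i\notin S}\psi(Z_i,t).
$$

By (5) and (6),

$$
\sum_{i\notin S}r_i=E\langle V\rangle,\qquad \langle V\rangle=\langle U\rangle\le\nu .
$$

Since $|U|\le C(s+1)$ and $|V|\le Cq$, we also have $|\langle V\rangle|\le C\nu$. It therefore suffices to show that $\langle V\rangle\ge\nu\{1-o_P(1)\}$.

Let $T=M-\sqrt M$, and let $\delta$ be the constant chosen in the proof of Theorem 2 for $\epsilon/2$. Put

$$
t_0=t_{\delta/2}(T),\qquad t_2=\min\{T^{1/2},(v+s)^{1/4}\},\qquad t_1=t_2^{1/2}.
$$

If $s=0$, take $T=\infty$ and $t_0=0$. In all cases $t_0<1$ and $t_1\to\infty$.

*Step 2: large scales.* For $t\ge t_1$ we have $V(t)\ge bq-\Delta_1$, where

$$
\Delta_1=\sum_{i\notin S}\sup_{t\ge t_1}\{b+\psi(Z_i,t)\}\ge0 .
$$

The summands are identically distributed and bounded, and they tend to zero by Lemma 1(c). Hence $E\Delta_1=o(q)$.

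*Step 3: moderate scales.* By Lemma 1(d), $\psi(X_i,t)\ge\alpha-o(1)$ uniformly over $|X_i|\ge T$ and $t_0\le t\le t_2$. On this range of $t$ we therefore have $U(t)\ge a+\alpha s-\Delta_2$, where

$$
\Delta_2=\sup_{t\le t_2}\{a-\gamma(t/\sqrt v)\}+s\cdot o(1)+(\alpha+b)\,\#\{i\in S:|X_i|<T\}
$$

and all three terms are nonnegative.

The first term is bounded, so it is $o(s)$ if $s\to\infty$. If $s$ is constant, then $v\to\infty$ and $t_2/\sqrt v\to0$, so the first term tends to zero by (G). The count in the last term has expectation at most $se^{-M/2}$. Hence $E\Delta_2=o(s+1)$.

*Step 4: small scales.* Suppose $s\ge1$, and take $K=S$ in the proof of Corollary 3. The event $\mathcal G$ has probability tending to one. On it, (12) gives

$$
(s+1)\,\Pi(t<t_0)\le C(s+1)e^{-c(T^2+s/2)}\to0 .
$$

If $s=0$, the left side is zero.

*Step 5: conclusion.* By Steps 2 and 3 and Markov's inequality,

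$$
u=\min(a+\alpha s-\Delta_2,\ bq-\Delta_1)=\nu\{1-o_P(1)\}.
$$

By (11), Lemma 8 applies to the posterior of $\log t$. Take $l_1=\log t_1$ and $l_2=\log t_2$. The function $(1-\chi)U+\chi V$ is at least $u$ for $t\ge t_0$. For $t<t_0$ it equals $U$, which is at least $u-C(s+1)$. Therefore

$$
\langle V\rangle\ge u-C(s+1)\,\Pi(t<t_0)-\frac2{\log t_2}=\nu\{1-o_P(1)\}. \qquad\square
$$

### Proof of Theorem 7

In this proof, constants may depend on $p$ and $\theta$. Let $S$ be the support of $\theta$ and let $q=p-s$. With $D(v)$ as in the proof of Lemma 4 at common precision $v$, we have $nR_n=D(n+1)-D(1)$ and

$$
D(v)=-E\log\bar m_v(\sqrt v\,\theta+Z)-\frac p2\log(2\pi e).
$$

By (4), $\log\bar m_v$ is Lipschitz uniformly in $v\ge1$. Hence $D(v)=-\log\bar m_v(\sqrt v\,\theta)+O(1)$, where

$$
\bar m_v(\sqrt v\,\theta)=\int_0^\infty m(0,t)^q\prod_{i\in S}m(\sqrt v\,\theta_i,t)\;g(t/\sqrt v)\,\frac{dt}{\sqrt v}. \tag{13}
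$$

We estimate the factors in turn. The function $m(0,t)$ is decreasing in $t$. Splitting its defining integral at $\lambda=1/t$ and $\lambda=1$ shows that

$$
m(0,t)\asymp\frac{\log(2t)}t\qquad(t\ge1).
$$

The variable $u=t\lambda$ has density $2t/\{\pi(t^2+u^2)\}\le t/u^2$. Splitting at $u=1$ gives, for $x\ne0$,

$$
m(x,t)\le e^{-x^2/4}+t\int_1^\infty u^{-3}e^{-x^2/(4u^2)}\,du\le\frac{4+2t}{x^2}.
$$

For $x=\sqrt v\,\theta_i$ with $i\in S$, large $v$ and $t\le\sqrt v$, the range $|x|\le u\le2|x|$ contributes at least $ct/v$. Thus

$$
m(\sqrt v\,\theta_i,t)\asymp t/v\qquad(1\le t\le\sqrt v).
$$

We also have $m(x,t)\le\sup_V\phi(x;V)\le1/|x|$ for every $t$.

It follows that the range $1\le t\le\sqrt v$ contributes to (13) an amount of exact order

$$
I(v)=v^{-s-1/2}\int_1^{\sqrt v}t^{\,s-q}\{\log(2t)\}^q\,dt .
$$

The range $t<1$ contributes $O(v^{-s-1/2})$, and the range $t>\sqrt v$ contributes $O\{v^{-p/2}(\log v)^q\}$. Both are $O\{I(v)\}$, as is seen by restricting the integral in $I(v)$ to $[1,2]$ and to $[\sqrt v/2,\sqrt v]$ respectively. Consequently

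$$
\bar m_v(\sqrt v\,\theta)\asymp I(v)\asymp\begin{cases}
v^{-s-1/2}, & q>s+1,\\
v^{-p/2}(\log v)^{q+1}, & q=s+1,\\
v^{-p/2}(\log v)^q, & q<s+1 .
\end{cases}
$$

Taking logarithms at $v=n+1$ proves the theorem. $\square$

## References

R. Bai and M. Ghosh. The inverse gamma-gamma prior for optimal posterior contraction and multiple hypothesis testing. arXiv:1710.04369, 2017.

A. Bhadra, J. Datta, N. G. Polson, and B. Willard. The horseshoe+ estimator of ultra-sparse signals. *Bayesian Analysis*, 12(4):1105–1131, 2017.

L. D. Brown, E. I. George, and X. Xu. Admissible predictive density estimation. *The Annals of Statistics*, 36(3):1156–1170, 2008.

C. M. Carvalho, N. G. Polson, and J. G. Scott. The horseshoe estimator for sparse signals. *Biometrika*, 97(2):465–480, 2010. Theorem and section numbers refer to the manuscript revised in June 2009.

W. Y. Gao and Z. You. Variance or standard deviation? Shell geometry and global-scale priors in high-dimensional shrinkage. arXiv:2606.23509, 2026.

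E. I. George, F. Liang, and X. Xu. Improved minimax predictive densities under Kullback–Leibler loss. *The Annals of Statistics*, 34(1):78–91, 2006.

G. Mukherjee and I. M. Johnstone. Exact minimax estimation of the predictive density in sparse Gaussian models. *The Annals of Statistics*, 43(3):937–961, 2015.

N. Polson, V. Sokolov, and D. Zantedeschi. Horseshoe priors and MDP. arXiv:2604.01266, 2026.

C. Stein. Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*, 9(6):1135–1151, 1981.

S. L. van der Pas, B. J. K. Kleijn, and A. W. van der Vaart. The horseshoe estimator: posterior concentration around nearly black vectors. *Electronic Journal of Statistics*, 8(2):2585–2618, 2014.

S. van der Pas, B. Szabó, and A. van der Vaart. Adaptive posterior contraction rates for the horseshoe. *Electronic Journal of Statistics*, 11:3196–3225, 2017.

T. Wakayama. Oracle risk and inference on the error variance under adaptive Bayesian shrinkage. arXiv:2612.38493, 2026.

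S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

A. Womack and Z. Yang. Heavy tailed horseshoe priors. arXiv:1903.00928, 2019.

P. S. Zhai and V. Ročková. Horseshoe predictive inference. arXiv:2604.16661, 2026.

Y. D. Zhang, B. P. Naughton, H. D. Bondell, and B. J. Reich. Bayesian regression using a prior on the model fit: the R2-D2 shrinkage prior. arXiv:1609.00046, 2016.
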